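\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{On exact fixed points and equilibria for sums of connected-valued correspondences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Consider finitely many upper semicontinuous correspondences from a finite-dimensional compact convex set into $\R^{d}$, with nonempty compact connected values. Suppose that, at each point and in each direction, every non-convex value accounts for at most a fraction $(d+1)^{-3}$ of the width of the sum of the values. This paper proves that the sum then admits continuous graph approximations. Hence Kakutani's theorem holds for it exactly, with no Shapley-Folkman error, although the summands need be neither acyclic nor equal. Under the same hypothesis on the supply of compact sets, the Pareto dominance property of sums of antichain-convex sets remains valid. Also, an exchange economy with $\ell$ goods, interior endowments and continuous locally nonsatiated total preorders has a Walrasian equilibrium in every replica of order at least $\ell(\ell-1)$, provided the upper contour sets have connected sections by budget hyperplanes. This can fail for order $\ell-2$.
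\end{abstract}

\section{Introduction}

Existence proofs in equilibrium theory add up the choice correspondences of the agents and apply a fixed point theorem to the sum. The theorem of \cite{Kaku41} asks for convex values and that of \cite{Eile46} for acyclic ones. When individual choices have neither property, one usually appeals to the convexifying effect of aggregation. With a continuum of agents this yields an exact equilibrium \cite{Auma66}. With finitely many agents the Shapley-Folkman theorem yields an approximate one \cite{Star69}, and an exact one may fail to exist however many agents there are.

Ceparano and Quartieri \cite{Cepa19,Cepa19b} look for non-convexities that cause no error at all. They call a set $C$-antichain-convex when it contains the segment between any two of its points that are incomparable under the cone $C$. For a pointed convex cone, they prove that a sum of such sets has the same Pareto optima as its convex hull. They also obtain convex-valued demand from locally nonsatiated antichain-convex total relations. In both results, the optimal set of each single agent at a strictly positive price is already convex. This leaves open whether a finite sum can be exactly as good as a convex-valued correspondence when the individual optimal sets are not convex, and which property those sets must then have.

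We show that connectedness is enough, provided no non-convex summand is large. Let $w(A,u)$ be the width of a compact set $A$ in the direction $u$. Let $F_{1},\ldots,F_{n}$ be upper semicontinuous correspondences from a finite-dimensional compact convex set into $\R^{d}$, with nonempty compact connected values, and let $F$ be their sum. Assume that, whenever $F_{i}(x)$ is not convex,
\begin{equation}
w(F_{i}(x),u)\leq(d+1)^{-3}\,w(F(x),u)\quad\text{for all }u\in\R^{d}.\label{SMALL}
\end{equation}
Our main result, Theorem \ref{MAIN}, asserts that every neighborhood of the graph of $F$ contains the graph of a continuous function. For convex values the assumption is vacuous and this is the approximation theorem of Cellina \cite{Cell69}. The constant depends neither on the shape of the values nor on the dimension of the domain. When the summands are weighted copies of one correspondence, it improves to $1/(d(d+1))$.

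It follows that such a sum has an exact fixed point whenever it maps its domain into itself (Theorem \ref{FIX}). If the $F_{i}$ are the supply correspondences of compact sets, and the hypotheses hold at all prices that are strictly positive on a closed convex pointed cone, then the sum of those sets has the Pareto dominance property of \cite{Cepa19b} (Theorem \ref{PAR}). In exchange economies with interior endowments and closed, total, locally nonsatiated preferences, nonempty connected demand sets that are small in the same sense can replace convex ones in the existence theorem for Walrasian equilibria (Theorem \ref{WAL}).

Neither hypothesis can be dropped. No disconnected topological type of values can be allowed (Remark \ref{NEC}), and for $d\geq2$ the constant in (\ref{SMALL}) cannot be replaced by $1/(d-1)$ (Theorem \ref{EXA}). We do not determine the best constant. Condition (\ref{SMALL}) is also a real restriction: an agent with a non-convex optimal set must share that indifference with others, as happens when many agents have a common type. Corollary \ref{GAP} bounds the error when the hypotheses hold only approximately.

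The closest earlier results concern copies of a single set. Building on \cite{Seym84}, Kane \cite{Kane15} shows that a point deep enough in the convex hull of a bounded path-connected set is an average of boundedly many of its points. Dobbins \cite{Dobb15} shows that every point of a $d$-polytope is the average of $d$ points of its edges. The proofs of the latter theorem use the symmetry among the summands, and \cite{Blag14,Dobb18} discuss the difficulty of removing it. More recently, \cite{Meye26} characterizes when a compact set becomes convex after the addition of a large multiple of a convex set, and \cite{Hubn26} bounds from below the probability of an exact equilibrium in random quasi-linear markets where most agents are convex. None of these works treats fixed points of connected-valued correspondences.

Our proof adapts Kane's rounding argument to unequal summands: a sum of small connected sets contains the centroid of its convex hull. That centroid jumps when the correspondences do. The main step is to show that small connected sets can be enlarged continuously, up to prescribed ones, in such a way that no non-convex set ever becomes large relative to the others (Lemma \ref{CONT}). This lets us interpolate across the jumps.

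Sect. \ref{PRE} collects definitions and elementary facts, and Sect. \ref{APP} proves the approximation theorem. Its consequences for fixed points, for Pareto dominance and for consumer demand occupy Sect. \ref{SFIX}, \ref{SPAR} and \ref{SMAX}, respectively.

\section{\label{PRE}Preliminary definitions, notation and facts}

\paragraph*{Sets and constants\newline}

\noindent All ambient spaces are Euclidean, $\B$ is the closed unit ball, $\co(A)$ is the convex hull of $A$, and sums of sets are Minkowski sums. A \textbf{continuum} is a nonempty compact connected set. Continua, and tuples of continua, carry the topology of the Hausdorff distance. A \textbf{polyhedron} is a nonempty finite union of polytopes. We put
\[
\theta_{d}=\frac{1}{(d+1)^{3}}\quad\text{and}\quad\alpha_{d}=\frac{1}{d(d+1)},\quad\text{so that}\quad(d+1)\theta_{d}<\alpha_{d}.
\]
The centroid $c$ of a compact convex set $K\subseteq\R^{d}$ with nonempty interior depends continuously on $K$. It satisfies Minkowski's inclusion $c-K\subseteq d(K-c)$; see \cite{Schn14}. Consequently
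\begin{equation}
c+\tfrac{1}{d+1}(K-K)\subseteq K.\label{MINK}
\end{equation}

\paragraph*{Widths and shares\newline}

\noindent The \textbf{width} of a nonempty compact set $A\subseteq\R^{d}$ at $u\in\R^{d}$ is
\[
w(A,u)=\max_{a\in A}u\cdot a-\min_{a\in A}u\cdot a.
\]
It is a seminorm in $u$, namely the support function of $\co(A)-\co(A)$, and it is additive in $A$. Given a tuple $\bA=(A_{1},\ldots,A_{n})$ of such sets, the \textbf{share} $s_{i}(\bA)$ is the least $s\geq0$ such that
\[
w(A_{i},u)\leq s\sum\nolimits_{j}w(A_{j},u)\quad\text{for all }u\in\R^{d}.
\]
The tuple is $\theta$\textbf{-diffuse} iff every $A_{i}$ is a continuum and every non-convex $A_{i}$ has share at most $\theta$.

The next bound is known in approximation theory as a bound on total sensitivity; compare \cite{Lang10}.

\begin{lemma}
\label{AUER}The shares of a tuple of nonempty compact subsets of $\R^{d}$ add up to at most $d$.
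\end{lemma}

\begin{proof}
Put $N=\sum_{j}w(A_{j},\cdot)$. Every $w(A_{i},\cdot)$ vanishes on the kernel of $N$, so we may pass to the quotient, where $N$ is a norm and the dimension is some $k\leq d$. Choose vectors $b_{1},\ldots,b_{k}$ with $N(b_{h})=1$ whose determinant has maximal absolute value (an Auerbach basis). By Cramer's rule, every $u=\sum_{h}u_{h}b_{h}$ satisfies $|u_{h}|\leq N(u)$. Thus $s_{i}(\bA)\leq\sum_{h}w(A_{i},b_{h})$, and these bounds add up to $k$.
\end{proof}

\paragraph*{Correspondences\newline}

\noindent Let $X$ be a nonempty compact set. We call $F:X\rightrightarrows\R^{d}$ \textbf{usc} iff its values are nonempty and its graph is compact. This is the same as upper semicontinuity with nonempty compact values. For $\eps>0$ put
\[
F^{\eps}(x)=\{y:|x-x'|+|y-y'|<\eps\text{ for some }x'\in X\text{ and }y'\in F(x')\}.
\]
A usc correspondence $F$ is \textbf{approachable} iff for every $\eps>0$ there is a continuous $f:X\to\R^{d}$ such that $f(x)\in F^{\eps}(x)$ for all $x\in X$. The following two lemmas are standard.

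\begin{lemma}
\label{COMP}Let $F_{1},\ldots,F_{n}:X\rightrightarrows\R^{d}$ be usc and let $g:X\times(\R^{d})^{n}\to\R^{k}$ be continuous. Put $F(x)=\{g(x,y_{1},\ldots,y_{n}):y_{i}\in F_{i}(x)\text{ for all }i\}$.

\begin{enumerate}
\item $F$ is usc. For every $\eta>0$ there is $\eps>0$ such that $g(x,y_{1},\ldots,y_{n})\in F^{\eta}(x)$ whenever $x\in X$ and $y_{i}\in F_{i}^{\eps}(x)$ for all $i$.

\item If every $F_{i}$ is approachable then so is $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The graph of $F$ is a continuous image of a compact set. If the second assertion failed for some $\eta$, counterexamples for $\eps\to0$ would accumulate at a point $(x,y_{1},\ldots,y_{n})$ with $y_{i}\in F_{i}(x)$ for all $i$. This contradicts the continuity of $g$.

2. Substitute approximations of the $F_{i}$ into $g$ and use part 1.
\end{proof}

\begin{lemma}
\label{VI}Let $X\subseteq\R^{d}$ be nonempty, compact and convex, and let $F:X\rightrightarrows\R^{d}$ be approachable.

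\begin{enumerate}
\item There are $x\in X$ and $y\in F(x)$ such that $y\cdot(x'-x)\geq0$ for all $x'\in X$.

\item If all values of $F$ lie in $X$ then $x\in F(x)$ for some $x\in X$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $\pi$ be the nearest point map onto $X$. For each continuous approximation $f$ of $F$, the map $x\mapsto\pi(x-f(x))$ has a fixed point by Brouwer's theorem. Passing to the limit we find $x\in X$ and $y\in F(x)$ with $x=\pi(x-y)$, which is the assertion.

2. Part 1, applied to $x\mapsto x-F(x)$, gives $y\in F(x)$ with $(x-y)\cdot(x'-x)\geq0$ for all $x'\in X$. Take $x'=y$.
\end{proof}

\section{\label{APP}Existence of continuous approximations}

\subsection{Preliminary definitions}

Fix $\eta>0$. To avoid degenerate sums we adjoin a small ball to each tuple. For a tuple $\bG=(G_{1},\ldots,G_{n})$ of continua in $\R^{d}$ and a unit vector $u$, put
\[
N_{\bG}(u)=\eta+\sum\nolimits_{j}w(G_{j},u)\quad\text{and}\quad\sigma_{i}(\bG)=\max_{|u|=1}\frac{w(G_{i},u)}{N_{\bG}(u)}.
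\]
So $\sigma_{i}(\bG)$ is the share of $G_{i}$ in the tuple $(\frac{\eta}{2}\B,G_{1},\ldots,G_{n})$. It is continuous in $\bG$, and it does not increase when sets other than $G_{i}$ are enlarged. We say that:

\begin{itemize}
\item $\bG$ is \textbf{admissible} iff $\sigma_{i}(\bG)\leq\alpha_{d}$ for every $i$ such that $G_{i}$ is not convex;

\item the \textbf{center} $c(\bG)$ is the centroid of $\frac{\eta}{2}\B+\co(G_{1})+\ldots+\co(G_{n})$.
\end{itemize}

\noindent The center is continuous in $\bG$. The set of admissible $n$-tuples is denoted by $\cA$. For any set $\cS$ of $n$-tuples of continua and any tuple $\bU=(U_{1},\ldots,U_{n})$, put
\[
\cS[\bU]=\{\bG\in\cS:G_{i}\subseteq U_{i}\text{ for all }i\}.
\]

\subsection{On sums of connected sets}

Lemma \ref{SF} says that a sum of continua can differ from its convex hull only near the boundary of the latter. The idea of the proof, which is to make a rounding procedure continuous by moving along paths, is that of \cite[Theorem 4]{Kane15}, where the summands are equal.

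\begin{lemma}
\label{SF}Let $A_{1},\ldots,A_{n}$ be continua in $\R^{d}$. Put $K_{i}=\co(A_{i})$ and $K=K_{1}+\ldots+K_{n}$. Suppose $z\in K$ satisfies
\[
z+\sum\nolimits_{i\in I}(K_{i}-K_{i})\subseteq K
\]
for every set $I$ of at most $d$ indices of non-convex sets $A_{i}$. Then $z\in A_{1}+\ldots+A_{n}$.
\end{lemma}

\begin{proof}
Let $\delta>0$. Choose finite sets $V_{i}\subseteq A_{i}$ with $A_{i}\subseteq V_{i}+\delta\B$, and put $P=\sum_{i}\co(V_{i})$. Let $\Delta_{i}$ be the simplex of probability vectors on $V_{i}$ and let $\beta_{i}(\mu_{i})=\sum_{v\in V_{i}}\mu_{i}(v)v$. For $y\in P$, let $\mu(y)$ be the lexicographically least point of the fiber
\[
\Big\{\mu\in\Delta_{1}\times\ldots\times\Delta_{n}:\sum\nolimits_{i}\beta_{i}(\mu_{i})=y\Big\}.
\]

The map $y\mapsto\mu(y)$ is continuous. Indeed, let $Q$ be the polytope of all pairs $(y,\mu)$ with $\mu$ in the fiber of $y$, and let $Q_{k}$ be its projection onto the first $d+k$ coordinates. The lowest point of $Q_{k}$ over a point of $Q_{k-1}$ is given by a maximum of finitely many affine functions. Composing these continuous liftings gives $y\mapsto(y,\mu(y))$.

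Moreover, at most $d$ of the components $\mu_{i}(y)$ are not vertices of their simplices. Otherwise there are nonzero vectors $\nu_{i}$ with $\mu_{i}(y)\pm\nu_{i}\in\Delta_{i}$ for $d+1$ indices. A linear dependence among the vectors $\beta_{i}(\nu_{i})$ then exhibits $\mu(y)$ as the midpoint of two distinct points of its fiber. This is impossible for a lexicographic minimum.

We next define continuous maps $g_{i}:\Delta_{i}\to K_{i}\cap(A_{i}+\delta\B)$ that agree with $\beta_{i}$ at the vertices. If $A_{i}$ is convex, put $g_{i}=\beta_{i}$. If not, the connectedness of $A_{i}$ provides a finite sequence in $A_{i}$, with steps of length at most $\delta$, that visits all of $V_{i}$. Let $\gamma_{i}:[0,1]\to K_{i}$ be the polygonal path through that sequence. Choose $t_{v}$ with $\gamma_{i}(t_{v})=v$ for each $v\in V_{i}$ and put
\[
g_{i}(\mu_{i})=\gamma_{i}\Big(\sum\nolimits_{v\in V_{i}}\mu_{i}(v)t_{v}\Big).
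\]

Let $\pi:K\to P$ be the nearest point map, so that $|\pi(y)-y|\leq n\delta$. Put
\[
T(y)=z+\sum\nolimits_{i}(\beta_{i}-g_{i})\big(\mu_{i}(\pi(y))\big)\quad\text{for }y\in K.
\]
The $i$-th term lies in $K_{i}-K_{i}$. It vanishes when $A_{i}$ is convex or $\mu_{i}(\pi(y))$ is a vertex. By the assumption on $z$, the continuous map $T$ therefore sends $K$ into $K$ and has a fixed point $y$. For that point,
\[
\sum\nolimits_{i}g_{i}\big(\mu_{i}(\pi(y))\big)=z+\pi(y)-y.
\]
So $z$ is within $2n\delta$ of the compact set $A_{1}+\ldots+A_{n}$. Let $\delta\to0$.
\end{proof}

\begin{lemma}
\label{CEN}If $\bG$ is admissible then $c(\bG)\in\frac{\eta}{2}\B+G_{1}+\ldots+G_{n}$.
\end{lemma}

\begin{proof}
Put $K_{i}=\co(G_{i})$ and $K=\frac{\eta}{2}\B+\sum_{i}K_{i}$. Comparing support functions, we have $K_{i}-K_{i}\subseteq\alpha_{d}(K-K)$ for every non-convex $G_{i}$. A sum of at most $d$ such sets lies in $\frac{1}{d+1}(K-K)$. By (\ref{MINK}), Lemma \ref{SF} applies to the continua $\frac{\eta}{2}\B,G_{1},\ldots,G_{n}$ with $z=c(\bG)$.
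\end{proof}

\subsection{\label{SCON}On spaces of admissible tuples}

Let $U$ be a connected polyhedron and let $\rho(y,y')$ be the least length of a path in $U$ from $y$ to $y'$. This is a bounded geodesic metric that induces the usual topology of $U$. For a continuum $G\subseteq U$ and $t\geq0$ put
\[
G^{[t]}=\{y\in U:\rho(y,G)\leq t\}.
\]
Then $G^{[t]}$ is a continuum, $G\subseteq G^{[t]}\subseteq G+t\B$ and $(G^{[t]})^{[t']}=G^{[t+t']}$. The map $(G,t)\mapsto G^{[t]}$ is continuous, being $1$-Lipschitz in each variable for the Hausdorff distance of $\rho$. Also, $G^{[t]}=U$ once $t$ reaches the $\rho$-diameter of $U$. In particular, the space of all continua in $U$ is contractible, a classical fact \cite{Kell42}.

This contraction need not preserve admissibility, as one set may grow much faster than the others in some direction. In Lemma \ref{CONT} a set stops growing when its share reaches $\alpha_{d}$. The point is that the sets cannot all block one another.

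\begin{lemma}
\label{CONT}Let $\bU$ be a tuple of connected polyhedra in $\R^{d}$ and let $0<\theta<\alpha_{d}/(d+1)$. Suppose $\sigma_{i}(\bU)\leq\theta$ for every non-convex $U_{i}$. Then $\cA[\bU]$ is contractible.
\end{lemma}

\begin{proof}
Let $J$ be the set of indices of the convex $U_{i}$, and put
\[
\cA'=\{\bG\in\cA[\bU]:G_{i}=U_{i}\text{ for all }i\in J\}.
\]

\textit{Step 1: the identity of $\cA[\bU]$ is homotopic to a map into $\cA'$.} For all $i\in J$, first replace $G_{i}$ by $(1-t)G_{i}+t\co(G_{i})$, with $t$ running from $0$ to $1$. This changes no width and no convex set, so it preserves admissibility. Then replace $\co(G_{i})$ by $(1-t)\co(G_{i})+tU_{i}$. These sets are convex and contain $\co(G_{i})$, so the shares of the indices outside $J$ do not increase. Admissibility is again preserved.

\textit{Step 2: if $\bG\in\cA'$ and $\bG\neq\bU$, then some $i$ satisfies}
\begin{equation}
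G_{i}\neq U_{i}\quad\text{and}\quad\sigma_{i}(\bG)\leq(d+1)\theta.\label{FREE}
\end{equation}
Let $I=\{i:G_{i}\neq U_{i}\}$, which is nonempty and disjoint from $J$. If $|I|\theta>d/(d+1)$, Lemma \ref{AUER} gives $i\in I$ with $\sigma_{i}(\bG)\leq d/|I|<(d+1)\theta$. If $|I|\theta\leq d/(d+1)$, then for every unit vector $u$
\[
N_{\bG}(u)\geq N_{\bU}(u)-\sum\nolimits_{j\in I}w(U_{j},u)\geq(1-|I|\theta)N_{\bU}(u)\geq\frac{N_{\bU}(u)}{d+1}.
\]
In this case every $i\in I$ satisfies $w(G_{i},u)\leq\theta N_{\bU}(u)\leq(d+1)\theta N_{\bG}(u)$. This proves (\ref{FREE}).

\textit{Step 3: $\cA'$ is contractible.} For $\bG\in\cA'$ and $t\in[0,1]$ put
\[
r_{i}(\bG)=\frac{\eta}{2}\max\{0,\alpha_{d}-\sigma_{i}(\bG)\}\quad\text{and}\quad\Phi_{t}(\bG)=\Big(G_{1}^{[tr_{1}(\bG)]},\ldots,G_{n}^{[tr_{n}(\bG)]}\Big),
\]
where the $i$-th set is enlarged inside $U_{i}$. This is continuous in $(t,\bG)$. If $\sigma_{i}(\bG)>\alpha_{d}$, then $G_{i}$ is convex and is left unchanged. If $\sigma_{i}(\bG)\leq\alpha_{d}$, note that the widths of $G_{i}$ at unit vectors increase by at most $2r_{i}(\bG)$, while $N_{\Phi_{t}(\bG)}\geq N_{\bG}\geq\eta$. Hence
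\[
\sigma_{i}(\Phi_{t}(\bG))\leq\sigma_{i}(\bG)+2r_{i}(\bG)/\eta=\alpha_{d}.
\]
So $\Phi_{t}$ maps $\cA'$ into itself, and every iterate of $\Phi_{1}$ is homotopic to the identity of $\cA'$.

Put $r=\frac{\eta}{2}(\alpha_{d}-(d+1)\theta)>0$, and choose an integer $L$ such that $Lr$ exceeds the $\rho$-diameter of every $U_{i}$. By (\ref{FREE}), each application of $\Phi_{1}$ to a tuple other than $\bU$ enlarges by at least $r$ some $G_{i}$ that differs from $U_{i}$. This can happen at most $L$ times for each index. So the $nL$-th iterate of $\Phi_{1}$ is constantly equal to $\bU$. Together with Step 1, this proves the lemma.
\end{proof}

Lemma \ref{EXT} turns contractibility into a continuous choice of tuples. Its proof is the induction over skeleta that is customary for graph approximations; compare \cite{Gorn91}.

\begin{lemma}
\label{EXT}Let $X$ be a polyhedron or a nonempty compact convex set, and let $F_{1},\ldots,F_{n}:X\rightrightarrows\R^{d}$ be usc. Let $\cS$ be a set of $n$-tuples of continua that contains all tuples of singletons. Suppose that for all $a\in X$ and $\delta>0$ there is a tuple $\bU$ such that $\cS[\bU]$ is contractible and
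\begin{equation}
F_{i}(a)\subseteq\operatorname{int}(U_{i})\subseteq U_{i}\subseteq F_{i}(a)+\delta\B\quad\text{for all }i.\label{NBH}
\end{equation}
Then for every $\eps>0$ there is a continuous map $\bG:X\to\cS$ such that $G_{i}(x)\subseteq F_{i}^{\eps}(x)$ for all $i$ and $x$.
\end{lemma}

\begin{proof}
We may assume that $X$ is a polyhedron. Indeed, if $X$ is convex, let $\pi$ be the nearest point map onto $X$ from a cube containing it. The correspondences $F_{i}\circ\pi$ satisfy the hypotheses, and $(F_{i}\circ\pi)^{\eps}(x)\subseteq F_{i}^{\eps}(x)$ for $x\in X$ because $\pi$ is $1$-Lipschitz.

Write $\cS_{\eps}(x)=\cS[(F_{1}^{\eps}(x),\ldots,F_{n}^{\eps}(x))]$ and note that $\cS_{\eps}(x)\subseteq\cS_{\eps+|x-x'|}(x')$. We claim that for every $\eps>0$ there is $\kappa(\eps)\in(0,\eps)$ such that, for each $x\in X$, some contractible set lies between $\cS_{\kappa(\eps)}(x)$ and $\cS_{\eps}(x)$. For $a\in X$, take $\bU^{a}$ as in (\ref{NBH}) with $\delta=\eps/3$. As the graphs are compact, there is $\kappa_{a}\in(0,\eps/3)$ with $F_{i}^{2\kappa_{a}}(a)\subseteq U_{i}^{a}$ for all $i$. Cover $X$ by finitely many open balls with centers $a$ and radii $\kappa_{a}$, and let $\kappa(\eps)$ be the least of these radii. If $x$ lies in the ball around $a$ then
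\[
F_{i}^{\kappa(\eps)}(x)\subseteq F_{i}^{2\kappa_{a}}(a)\subseteq U_{i}^{a}\subseteq F_{i}^{\eps}(x).
\]
So $\cS[\bU^{a}]$ is the required contractible set.

Let $m=\dim X$. Put $\eps_{m}=\eps$ and $\eps_{k-1}=\frac{1}{2}\kappa(\eps_{k}/2)$ for $k=m,\ldots,1$. Triangulate $X$ with simplices of diameter at most $\eps_{0}$. We define $\bG$ on the $k$-skeleton, by induction on $k$, so that $\bG(x)\in\cS_{\eps_{k}}(x)$. At a vertex $x$ take singletons contained in the sets $F_{i}(x)$. Next let $\tau$ be a $k$-simplex with $k\geq1$ and pick $a\in\tau$. The map already defined sends the boundary of $\tau$ into $\cS_{2\eps_{k-1}}(a)$, hence into a contractible subset of $\cS_{\eps_{k}/2}(a)$. It thus extends continuously to $\tau$ with values in $\cS_{\eps_{k}/2}(a)$. This set is included in $\cS_{\eps_{k}}(x)$ for all $x\in\tau$.
\end{proof}

\subsection{Main result}

\begin{theorem}
\label{MAIN}Let $X$ be a polyhedron or a nonempty compact convex set, of any finite dimension. Let $F_{1},\ldots,F_{n}:X\rightrightarrows\R^{d}$ be usc with connected values. Then $F=F_{1}+\ldots+F_{n}$ is approachable in each of the following cases.

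\begin{enumerate}
\item For every $x\in X$, each non-convex set in the tuple $(F_{1}(x),\ldots,F_{n}(x))$ has share at most $(d+1)^{-3}$.

\item $F_{i}(x)=\lambda_{i}(x)F_{0}(x)$, where $F_{0}$ is usc with connected values and the functions $\lambda_{i}:X\to\R_{+}$ are continuous and satisfy $\lambda_{i}\leq\frac{1}{d(d+1)}\sum_{j}\lambda_{j}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\eta>0$. Note first that any continuum $A$ lies in the interior of a connected polyhedron $U\subseteq A+\delta\B$: take finitely many small closed cubes, centered in $A$, whose interiors cover $A$. If $A$ is convex, we can make $U$ convex by passing to the convex hull.

1. Given $a\in X$ and $\delta>0$, choose in this way a tuple $\bU$ satisfying (\ref{NBH}). If $U_{i}$ is not convex then neither is $F_{i}(a)$. Hence, for unit vectors $u$,
\[
w(U_{i},u)\leq w(F_{i}(a),u)+2\delta\leq(\theta_{d}+2\delta/\eta)N_{\bU}(u).
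\]
We may take $\delta$ so small that $\theta_{d}+2\delta/\eta<\alpha_{d}/(d+1)$. Then $\cA[\bU]$ is contractible by Lemma \ref{CONT}. So, for every $\eps>0$, Lemma \ref{EXT} gives a continuous map $\bG:X\to\cA$ with $G_{i}(x)\subseteq F_{i}^{\eps}(x)$. By part 1 of Lemma \ref{COMP}, for small $\eps$ we have
\begin{equation}
G_{1}(x)+\ldots+G_{n}(x)\subseteq F^{\eta/2}(x)\quad\text{for all }x\in X.\label{NEAR}
\end{equation}
The function $f(x)=c(\bG(x))$ is continuous, and Lemma \ref{CEN} and (\ref{NEAR}) give $f(x)\in F^{\eta}(x)$.

2. Apply Lemma \ref{EXT} to the single correspondence $F_{0}$, with $\cS$ the set of all continua. Its hypothesis holds because the space of continua in a connected polyhedron is contractible. We obtain continua $G_{0}(x)\subseteq F_{0}^{\eps}(x)$ that depend continuously on $x$. The tuple $\bG(x)$ with components $\lambda_{i}(x)G_{0}(x)$ is continuous in $x$, and it is admissible by the assumption on the weights. Part 1 of Lemma \ref{COMP}, with $g(x,y_{1},\ldots,y_{n})=\sum_{i}\lambda_{i}(x)y_{i}$, gives (\ref{NEAR}) for small $\eps$. Conclude as in part 1.
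\end{proof}

\begin{remark}
The values of $F$ need not be convex. For instance, the sum of $n$ copies of a closed half circle meets one of its supporting lines in exactly $n+1$ points.
\end{remark}

\section{\label{SFIX}On fixed points}

Call a finite family of usc connected-valued correspondences from $X$ into $\R^{d}$ \textbf{diffuse} iff it can be partitioned into subfamilies each of which falls under case 1 or case 2 of Theorem \ref{MAIN}. When $X$ is convex, the sum of a diffuse family is approachable by Theorem \ref{MAIN} and Lemma \ref{COMP}.

\begin{theorem}
\label{FIX}Let $X\subseteq\R^{d}$ be nonempty, compact and convex. Let $F$ be the sum of a diffuse family of correspondences from $X$ into $\R^{d}$, and suppose $F(x)\subseteq X$ for all $x\in X$. Then $F$ has a fixed point.
\end{theorem}

\begin{proof}
Apply part 2 of Lemma \ref{VI} to the approachable correspondence $F$.
\end{proof}

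In particular, let $F_{0}:X\rightrightarrows X$ be usc with connected values. For any weights $\lambda_{1},\ldots,\lambda_{n}\in[0,\alpha_{d}]$ with sum $1$, some $x\in X$ equals $\sum_{i}\lambda_{i}y_{i}$ with all $y_{i}\in F_{0}(x)$. Remark \ref{NEC} shows that connectedness is the weakest condition on the topological type of the values under which this can hold in all dimensions.

\begin{remark}
\label{NEC}Let $A\subseteq\R^{k}$ be the union of two disjoint nonempty compact sets $A_{0}$ and $A_{1}$. Then $A$ is homeomorphic to $A'=(A_{0}\times\{0\})\cup(A_{1}\times\{1\})$. Pick $a_{0}\in A_{0}$, $a_{1}\in A_{1}$ and an irrational $t\in(0,1)$. For $x\in\co(A')$, let $F_{0}(x)$ be $\{(a_{1},1)\}$, $A'$ or $\{(a_{0},0)\}$ according as the last coordinate of $x$ is below, equal to or above $t$. Then $F_{0}$ is usc. No equally weighted average of finitely many copies of $F_{0}$ has a fixed point, since its last coordinate would be both rational and equal to $t$.
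\end{remark}

Corollary \ref{GAP} is a stable form of Theorem \ref{FIX}. Its hypotheses always hold when $\gamma$ bounds the diameters of the non-convex values, which gives an estimate of the kind found in \cite{Star69}. They can also hold with a much smaller $\gamma$.

\begin{corollary}
\label{GAP}Let $X\subseteq\R^{d}$ be nonempty, compact and convex, and let $\gamma>0$. Let $F_{1},\ldots,F_{n}:X\rightrightarrows\R^{d}$ be usc, with a sum $F$ whose values lie in $X$. Suppose that, whenever $F_{i}(x)$ is not convex:

\begin{enumerate}
\item any two points of $F_{i}(x)$ are joined by a finite sequence in $F_{i}(x)$ with steps of length at most $\gamma$;

\item $w(F_{i}(x),u)\leq\theta_{d}\,w(F(x),u)+\gamma$ for all unit vectors $u$.
\end{enumerate}

\noindent Then some $x\in X$ is within distance $(d+1)^{3}\gamma$ of $F(x)$.
\end{corollary}

\begin{proof}
Let $F_{i}'(x)$ be the union of all segments of length at most $\gamma$ with endpoints in $F_{i}(x)$. Then $F_{i}'$ is usc, its values are connected and have the same convex hulls as those of $F_{i}$, and it agrees with $F_{i}$ wherever the latter is convex. Adjoin the constant correspondence $F_{0}'=\frac{\gamma}{2\theta_{d}}\B$. The family $F_{0}',\ldots,F_{n}'$ falls under case 1 of Theorem \ref{MAIN}.

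Let $\pi$ be the nearest point map onto $X$. Lemmas \ref{COMP} and \ref{VI} give $x=\pi(b+y)$ with $b\in F_{0}'(x)$ and $y\in\sum_{i\geq1}F_{i}'(x)\subseteq X$. Hence $|x-y|\leq\gamma/(2\theta_{d})$. The point $y$ lies in a sum of $n$ segments as above. By the Shapley-Folkman theorem \cite{Star69}, it has a representation in which all but $d$ terms are endpoints. So $y$ is within $d\gamma/2$ of $F(x)$, and the two errors add up to at most $(d+1)^{3}\gamma$.
\end{proof}

Corollary \ref{GAME} uses the fact that the constants of Theorem \ref{MAIN} do not depend on the dimension of the domain: the number of teams is arbitrary.

\begin{corollary}
\label{GAME}Partition finitely many players into teams $I_{1},\ldots,I_{k}$, and let player $i$ have a nonempty compact strategy set $X_{i}\subseteq\R^{d}$. Put $X=\prod_{h}\co(\sum_{i\in I_{h}}X_{i})$. Suppose the payoff of $i$ is a continuous function on $X_{i}\times X$ that depends only on the strategy of $i$ and on the totals of the other teams. If the best reply correspondences $F_{i}:X\rightrightarrows\R^{d}$ of each team form a diffuse family, then there is a Nash equilibrium in pure strategies.
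\end{corollary}

\begin{proof}
The correspondence $x\mapsto\prod_{h}\sum_{i\in I_{h}}F_{i}(x)$ is approachable by Lemma \ref{COMP} and has a fixed point $x$ by Lemma \ref{VI}. Choose $y_{i}\in F_{i}(x)$ whose team totals are the components of $x$. These strategies form an equilibrium.
\end{proof}

\section{\label{SPAR}On $C$-Pareto dominance and separation}

\subsection{Preliminary definitions}

Let $C\subseteq\R^{d}$ be a closed convex cone with $C\cap-C=\{0\}$. The set
\[
P_{C}=\{p\in\R^{d}:p\cdot c>0\text{ for all }c\in C\backslash\{0\}\}
\]
is nonempty and open. As in \cite{Cepa19b}, the \textbf{set of }$C$\textbf{-Pareto optima} of $Y\subseteq\R^{d}$ is $\mathcal{O}(C,Y)=\{y\in Y:Y\cap(y+C)=\{y\}\}$, and a set $Z$ is $C$\textbf{-upward} iff $Z+C\subseteq Z$. The \textbf{supply} $S_{Y}(p)$ is the set of maximizers of $p\cdot y$ over $y\in Y$. Supply correspondences are \textbf{monotone}: $(y-y')\cdot(p-p')\geq0$ whenever $y$ belongs to the value at $p$ and $y'$ to the value at $p'$.

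\subsection{On invariance under convexification}

For monotone correspondences, approachability forces convexity. The argument is that of Minty \cite{Mint62}.

\begin{lemma}
\label{MON}Let $X\subseteq\R^{d}$ be a closed ball with center $p_{0}$ and positive radius. If $S:X\rightrightarrows\R^{d}$ is monotone and approachable then $S(p_{0})$ is convex.
\end{lemma}

\begin{proof}
Let $z\in\co(S(p_{0}))$. By Lemma \ref{COMP} and part 1 of Lemma \ref{VI}, there are $p\in X$ and $y\in S(p)$ such that
\[
(y-z+p-p_{0})\cdot(p'-p)\geq0\quad\text{for all }p'\in X.
\]
Monotonicity gives $(y-z)\cdot(p-p_{0})\geq0$, so the choice $p'=p_{0}$ yields $p=p_{0}$. As $p_{0}$ is interior to $X$, the displayed inequality then forces $y=z$.
\end{proof}

\begin{theorem}
\label{PAR}Let $C\subseteq\R^{d}$ be a closed convex cone with $C\cap-C=\{0\}$. Let $Y_{1},\ldots,Y_{n}\subseteq\R^{d}$ be nonempty and compact, and put $Y=Y_{1}+\ldots+Y_{n}$. Suppose that $(S_{Y_{1}}(p),\ldots,S_{Y_{n}}(p))$ is $\theta_{d}$-diffuse for every $p\in P_{C}$.

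\begin{enumerate}
\item $S_{Y}(p)=S_{\co(Y)}(p)$ for every $p\in P_{C}$.

\item For every $y\in\co(Y)$ there is $z\in Y$ with $z\in y+C$.

\item $\mathcal{O}(C,Y)=\mathcal{O}(C,\co(Y))$.

\item A nonempty convex $C$-upward set $Z$ that is disjoint from $Y$ is disjoint from $\co(Y)$. If $Z$ is also closed, a hyperplane strictly separates it from $Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{MAIN}, the correspondence $S_{Y}=\sum_{i}S_{Y_{i}}$ is approachable on every nonempty compact convex subset of $P_{C}$.

1. Use Lemma \ref{MON} and the equality $S_{\co(Y)}(p)=\co(S_{Y}(p))$.

2. Fix $q_{0}\in P_{C}$ and put $Q=\{q\in\B:q\cdot c\geq0\text{ for all }c\in C\}$. For $\eps>0$, the compact convex set $Q+\eps q_{0}$ lies in $P_{C}$. Part 1 of Lemma \ref{VI}, applied there to $S_{Y}-y$, gives $p_{\eps}$ and $z_{\eps}\in S_{Y}(p_{\eps})$ such that
\[
(q+\eps q_{0})\cdot(z_{\eps}-y)\geq p_{\eps}\cdot(z_{\eps}-y)\geq0\quad\text{for all }q\in Q.
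\]
Let $z\in Y$ be a cluster point of $z_{\eps}$ as $\eps\to0$. Then $q\cdot(z-y)\geq0$ for all $q\in Q$, and $z-y\in C$ by the bipolar theorem.

3. If $y\in\mathcal{O}(C,\co(Y))$, the point $z$ of part 2 equals $y$. So $y\in Y$ and $y\in\mathcal{O}(C,Y)$. Conversely, let $y\in\mathcal{O}(C,Y)$ and $y'\in\co(Y)\cap(y+C)$. Part 2 gives $z\in Y\cap(y'+C)$. Then $z=y$, and $y'=y$ since $C\cap-C=\{0\}$.

4. If $y\in Z\cap\co(Y)$, the point $z$ of part 2 lies in $Z\cap Y$. The second assertion follows because $\co(Y)$ is compact.
\end{proof}

\begin{remark}
Two distinct points of $S_{Y_{i}}(p)$ are incomparable under $C$ when $p\in P_{C}$. So this set is convex if $Y_{i}$ is $C$-antichain-convex. For compact summands in $\R^{d}$ and cones as above, Theorems 3 and 5 of \cite{Cepa19b} thus follow from the case of Theorem \ref{PAR} in which no share needs to be checked. Parts 3 and 4 are deduced from part 2 as in that paper.
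\end{remark}

The cone $C=\{0\}$ gives an analogue of the theorem of \cite{Dobb15} for different polytopes. For equal polytopes that theorem has the better constant $1/d$. Recall that each edge $e$ of a sum of polytopes $P_{i}$ is uniquely a sum of faces $e_{i}$ of the $P_{i}$, each a vertex or an edge parallel to $e$.

\begin{corollary}
Let $P=P_{1}+\ldots+P_{n}$ be a sum of polytopes in $\R^{d}$, and let $Y_{i}$ be the union of the vertices and edges of $P_{i}$. Suppose that, for every edge $e$ of $P$ and every $i$, the length of $e_{i}$ is at most $(d+1)^{-3}$ times that of $e$. Then $P=Y_{1}+\ldots+Y_{n}$.
\end{corollary}

\begin{proof}
Fix $p\in\R^{d}$ and put $Q_{i}=S_{P_{i}}(p)$ and $Q=\sum_{i}Q_{i}$. The set $S_{Y_{i}}(p)$ is the edge graph of $Q_{i}$. It is connected and has the same widths as $Q_{i}$. Let $u$ be orthogonal to no edge of $P$. Join the vertex minimizing $u$ on $Q$ to the one maximizing it by an edge path along which $u$ increases. The $i$-th summands of these edges lead from the minimizer to the maximizer of $u$ on $Q_{i}$. Adding the increments gives $w(Q_{i},u)\leq\theta_{d}\,w(Q,u)$, and by continuity this holds for all $u$. Apply part 1 of Theorem \ref{PAR} with $C=\{0\}$ and $p=0$.
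\end{proof}

\section{\label{SMAX}Maximals and equilibria}

\subsection{Preliminary definitions}

There are $\ell\geq2$ goods. For a relation $R$ on $\R_{+}^{\ell}$ write $R(x)=\{y:(y,x)\in R\}$. Following \cite{Cepa19b}, we say that $R$ is \textbf{total} iff any two points are related in at least one order, and that $R$ is \textbf{locally nonsatiated} iff every $x$ is a limit of points $y$ with $y\in R(x)$ and $x\notin R(y)$. We say that $R$ is \textbf{closed} iff it is closed in $\R_{+}^{\ell}\times\R_{+}^{\ell}$, and \textbf{homothetic} iff it is invariant under multiplication of both arguments by the same positive number. The \textbf{convexification} of $R$ is given by $R^{\co}(x)=\co(R(x))$. The set of \textbf{maximals} of a total relation on a set $B$ is
\[
\mathcal{M}(R,B)=\{x\in B:x\in R(y)\text{ for all }y\in B\}.
\]
The \textbf{budget set} at price $p$ and wealth $m$ is $B(p,m)=\{x\in\R_{+}^{\ell}:p\cdot x\leq m\}$. If $R$ is total and locally nonsatiated, every maximal $x$ on $B(p,m)$ satisfies $p\cdot x=m$.

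A nonzero vector lies outside $\R_{+}^{\ell}\cup-\R_{+}^{\ell}$ exactly when it is orthogonal to a strictly positive vector. So a set is $\R_{+}^{\ell}$-antichain-convex exactly when all its sections by hyperplanes with a strictly positive normal are convex. This suggests the following weaker notion.

\begin{itemize}
\item $R$ is \textbf{antichain-connected} iff $R(x)\cap H$ is connected or empty for every $x$ and every hyperplane $H$ with a strictly positive normal.
\end{itemize}

\noindent For $\ell=2$ the two notions coincide. For $\ell\geq3$ they differ even for monotone preferences, as the relation in Theorem \ref{EXA} shows.

An \textbf{economy} consists of finitely many consumers $i$, each with a closed, total and locally nonsatiated relation $R_{i}$ and an endowment $e_{i}\in\R_{++}^{\ell}$. Let $\Delta$ be the unit simplex of $\R^{\ell}$. The \textbf{demand} of $i$ at $p\in\Delta$ is $D_{i}(p)=\mathcal{M}(R_{i},B(p,p\cdot e_{i}))$. A \textbf{Walrasian equilibrium} consists of $p\in\Delta$ and bundles $x_{i}\in D_{i}(p)$ with $\sum_{i}x_{i}\leq\sum_{i}e_{i}$. Since budgets are exhausted, the market of every good with a positive price then clears exactly. The \textbf{replica of order }$r$ contains $r$ copies of each consumer.

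\subsection{Convexity of aggregate demand}

Theorem \ref{AGG} is the counterpart of Theorem 15 of \cite{Cepa19b} for antichain-connected relations. Individual demand is no longer invariant under convexification, but average demand is.

\begin{theorem}
\label{AGG}Let $R$ be a closed, locally nonsatiated, antichain-connected total preorder on $\R_{+}^{\ell}$. Let $p\in\R_{++}^{\ell}$ and $m>0$, and put $D=\mathcal{M}(R,B(p,m))$.

\begin{enumerate}
\item $D$ is a continuum.

\item If $\lambda_{1},\ldots,\lambda_{n}\in[0,\frac{1}{\ell(\ell-1)}]$ add up to $1$, then
\[
\lambda_{1}D+\ldots+\lambda_{n}D=\co(D)=\mathcal{M}(R^{\co},B(p,m)).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1. Put $B=B(p,m)$. The nonempty compact sets $R(y)\cap B$, for $y\in B$, are totally ordered by inclusion. So their intersection $D$ is nonempty and compact. Pick $x\in D$. Transitivity gives $D=R(x)\cap B$, and local nonsatiation then gives
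\begin{equation}
R(x)\subseteq\{y:p\cdot y\geq m\}\quad\text{and}\quad D=\{y\in R(x):p\cdot y=m\}.\label{HICKS}
\end{equation}
So $D$ is connected.

2. Let $X\subseteq\R_{++}^{\ell}$ be a closed ball centered at $p$. For $q\in X$, let $M(q)$ be the set of minimizers of $q\cdot y$ over $R(x)$. They satisfy $q\cdot y\leq q\cdot x$ and so lie in a fixed compact set. Thus $M$ is usc and the minimum value is continuous in $q$. Each $M(q)$ is a section of $R(x)$ by a hyperplane with normal $q$, hence is connected, and $M(p)=D$ by (\ref{HICKS}).

The last coordinate of a point of $\sum_{i}\lambda_{i}M(q)$ is a continuous function of $q$ and of the other coordinates. Case 2 of Theorem \ref{MAIN}, with $d=\ell-1$, and Lemma \ref{COMP} therefore show that $-\sum_{i}\lambda_{i}M$ is approachable. It is also monotone. By Lemma \ref{MON} the set $\sum_{i}\lambda_{i}D$ is convex, and so it equals its convex hull $\co(D)$.

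Finally, $R^{\co}$ is total and $R(x)\subseteq R(y)$ for all $y\in B$. Hence $\mathcal{M}(R^{\co},B)=B\cap\co(R(x))$, which equals $\co(D)$ by (\ref{HICKS}).
\end{proof}

\subsection{Existence of Walrasian equilibria}

Theorem \ref{WAL} assumes neither transitivity nor convexity of aggregate demand.

\begin{theorem}
\label{WAL}Consider an economy in which $D_{i}(p)$ is nonempty and connected for every $i$ and every strictly positive $p\in\Delta$. Suppose the consumers can be partitioned into groups, each satisfying one of the following conditions.

\begin{enumerate}
\item At every strictly positive price, each non-convex demand set has share at most $\ell^{-3}$ in the tuple of the demand sets of the group.

\item The group has at least $\ell(\ell-1)$ members, all with the same relation and endowment.

\item The members have the same homothetic relation, and none of them owns more than a fraction $\frac{1}{\ell(\ell-1)}$ of the group's endowment of any good.
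\end{enumerate}

\noindent Then the economy has a Walrasian equilibrium.
\end{theorem}

\begin{proof}
Each $D_{i}$ has a closed graph over $\Delta$. Indeed, let $p_{k}\to p$ and $x_{k}\to x$ with $x_{k}\in D_{i}(p_{k})$, and let $y\in B(p,p\cdot e_{i})$. As $p\cdot e_{i}>0$, for each $t\in(0,1)$ the bundle $ty$ is affordable at $p_{k}$ for large $k$. Thus $(x_{k},ty)\in R_{i}$, and closedness gives $(x,y)\in R_{i}$. Clearly $x$ is affordable at $p$.

For $0<\eps<1/\ell$, let $\Delta_{\eps}$ be the set of prices in $\Delta$ whose coordinates are all at least $\eps$. Demands are bounded on $\Delta_{\eps}$, so each $D_{i}$ is usc there. Put $d=\ell-1$ and let $\bar{D}_{i}$ be obtained from $D_{i}$ by deleting the last coordinate. The sets $D_{i}(p)$ lie in parallel hyperplanes on which this deletion is injective, so it preserves connectedness, convexity and shares. A group of the first kind thus falls under case 1 of Theorem \ref{MAIN}. A group of the second kind falls under case 2 with $\lambda_{i}=1$. So does a group of the third kind, with $\lambda_{i}(p)=p\cdot e_{i}$, since there $D_{i}(p)=(p\cdot e_{i})\mathcal{M}(R_{i},B(p,1))$.

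Hence $\sum_{i}\bar{D}_{i}$ is approachable on $\Delta_{\eps}$. Every $z$ in the excess demand $Z(p)=\sum_{i}(D_{i}(p)-e_{i})$ satisfies $p\cdot z=0$, which determines its last coordinate continuously. So $Z$ is approachable by Lemma \ref{COMP}. Part 1 of Lemma \ref{VI}, applied to $-Z$, gives $p^{\eps}\in\Delta_{\eps}$ and $x_{i}^{\eps}\in D_{i}(p^{\eps})$ such that
\[
q\cdot\sum\nolimits_{i}(x_{i}^{\eps}-e_{i})\leq0\quad\text{for all }q\in\Delta_{\eps}.
\]
Taking for $q$ the barycenter of $\Delta$ shows that the bundles $x_{i}^{\eps}$ are bounded uniformly in $\eps$. Any cluster point of these prices and bundles as $\eps\to0$ is a Walrasian equilibrium.
\end{proof}

\begin{corollary}
\label{REP}Suppose the relations of an economy are antichain-connected total preorders. Then every replica of order $r\geq\ell(\ell-1)$ has a Walrasian equilibrium.
\end{corollary}

\begin{proof}
Demands are nonempty and connected by part 1 of Theorem \ref{AGG}, and the copies of each consumer satisfy condition 2 of Theorem \ref{WAL}.
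\end{proof}

Theorem \ref{EXA} shows that the order of the replica must grow with the number of goods, and that the constants of Theorem \ref{MAIN} must decrease with the dimension. It is an economic reading of a known obstruction for skeleta of simplices; compare \cite[Lemma 2.4]{Dobb18}.

\begin{theorem}
\label{EXA}Let $\ell=d+1\geq3$. Let $R$ be the total preorder represented by $v(x)=\max_{j<k}(x_{j}+x_{k})$, and put $e=(\frac{1}{2d},\ldots,\frac{1}{2d},\frac{1}{2})$.

\begin{enumerate}
\item $R$ is closed, locally nonsatiated and antichain-connected.

\item For $1\leq r\leq\ell-2$, the economy of $r$ consumers with relation $R$ and endowment $e$ has no Walrasian equilibrium.

\item Neither constant in Theorem \ref{MAIN} can be replaced by $1/(d-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The first two properties are clear. Consider a section $\{x\in\R_{+}^{\ell}:p\cdot x=m,\ v(x)\geq t\}$ with $m>0$, and number the goods so that $0<p_{1}\leq\ldots\leq p_{\ell}$. Let $a_{j}$ be the bundle that spends $m$ on good $j$. The section is the union, over $j<k$, of its convex subsets on which $x_{j}+x_{k}\geq t$. If such a subset is nonempty then $m/p_{j}\geq t$. In that case it contains $a_{j}$, and the segment from $a_{j}$ to $a_{1}$ lies in the section. So the section is connected or empty. Sections with $m\leq0$ have at most one point.

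2. Suppose there is an equilibrium. All prices are positive, as utility is otherwise unbounded on the budget sets, and so all markets clear. On the budget set with wealth $m$ we have $v(x)\leq\sum_{j}x_{j}\leq m/\min_{j}p_{j}$, and equality is attainable. Hence each consumer buys only cheapest goods, and at most two of them. As every good is consumed, all prices are equal, and each consumer holds a total quantity $1$. Any two of the first $d$ goods have a total supply $r/d<1$. So each consumer holds the last good and at most one other. Then at most $r<d$ of the first $d$ goods are consumed, a contradiction.

3. With the constant $1/(d-1)$, either case of Theorem \ref{MAIN} would cover $d-1$ equal summands. The proof of Theorem \ref{WAL} would then give an equilibrium for $r=\ell-2$, contrary to part 2.
\end{proof}

\end{document}
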